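# Finite identification properties of Levenberg-Marquardt methods with polyhedral regularization terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Levenberg-Marquardt method (LMM) for $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^m$, takes sparse steps when its subproblem is regularized by the $L_1$ norm. Different steps may use different variables, however. We ask whether the method eventually settles on a fixed set of them.

We show that the answer depends on the ratio of the regularization parameter $\mu_k$ to $\|F(x^k)\|^2$. Consider a solution near which the Jacobian is Lipschitz continuous and a local error bound holds. If the initial point is close to it, the ratio is large enough, and $\mu_k/\|F(x^k)\|$ is small enough, then every variable is eventually monotone. If the Jacobian at the solution is also generic, then all late steps use the same set of at most $m$ variables, and the limit is exactly the $L_1$-nearest solution to every late iterate. An adaptive parameter achieves this together with quadratic convergence. For Jacobians with independent uniform unit columns and a prescribed initial residual direction, the total number of variables changed by a local run with a large ratio has an upper bound whose expectation is bounded independently of $n$. In contrast, for every $n\ge3$ we give two quadratic equations on which small ratios make every variable change infinitely often, from almost every initial point near a solution.

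*Keywords:* Nonlinear equation; Levenberg-Marquardt method; $L_1$ regularization; Finite identification; Local error bound

## 1. Introduction

The subject of this paper is the system

$$F(x)=0, \tag{1}$$

with a continuously differentiable $F:\mathbb R^n\to\mathbb R^m$ and solution set $X^*$.

Levenberg-Marquardt methods (LMMs) solve (1) by minimizing a regularized linearization at each iteration. With the usual $L_2$ regularization and a suitable parameter, they converge quadratically under a local error bound [1, 2]. Ariizumi, Yamakawa, and Yamashita [3] extended this theory to the subproblem

$$\underset{d\in\mathbb R^n}{\text{minimize}}\quad \|F'(x^k)d+F(x^k)\|^2+\mu_k\psi(d). \tag{2}$$

Their motivation is the case $m\ll n$, where the ordinary step is expensive and dense. Their main example is $\psi=\|\cdot\|_1$, with $\mu_k$ of order $\|F(x^k)\|^{1+\delta}$ and $\delta\in[1,2]$.

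With the $L_1$ norm, each step can be chosen to change at most $m$ variables. It is natural to ask what happens over a whole run. The closest result known to us is due to Polyak and Tremba [4, Proposition 1], for Newton's method with steps of minimal $L_1$ norm. They bound the number of changed variables by $m$ times the number of iterations. This bound grows with the required accuracy and gives no information about the limit. They also suggest freezing variables by hand.

The usual identification theory [5, 6] concerns a fixed nonsmooth function of $x$ and its structure at a limit point. It does not directly apply here, since (2) penalizes the step, which tends to zero. For affine $F$, iterating (2) gives the multiscale hierarchical decomposition of Tadmor, Nezzar, and Vese [7]. Kindermann, Resmerita, and Wolf [8, Section 4] show that its $L_1$ version follows a componentwise monotone regularization path when the matrix is injective and satisfies the positive cone condition. We impose neither restriction.

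We prove the following results near a solution $x^*$ at which $F'$ is locally Lipschitz continuous and a local error bound holds.

- Let $\psi$ be any polyhedral norm, let $\mu_k/\|F(x^k)\|^2$ be large enough, and let $\mu_k/\|F(x^k)\|$ be small enough. Then all late steps share a subgradient of $\psi$, without any rank or nondegeneracy condition (Theorem 1).
- For the $L_1$ norm and generic $F'(x^*)$, the sign vector of the step then becomes constant. It has at most $\operatorname{rank}F'(x^*)$ nonzero entries, and the limit is the unique $L_1$-nearest solution to every late iterate (Theorem 2). An adaptive rule attains these properties and quadratic convergence without knowing any problem constants (Theorem 3).
- Let $F'(x^*)$ have independent columns uniform on the sphere, and prescribe the initial residual direction. Then the total number of variables changed by such a local run is at most a random variable whose expectation is bounded in terms of $m$ alone (Theorem 4).
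- The lower bound on $\mu_k$ cannot be removed. For the rule $\mu_k=\kappa\|F(x^k)\|^{1+\delta}$ with $\delta>1$, or with $\delta=1$ and small $\kappa$, we give quadratic systems on which almost every local run changes all $n$ variables infinitely often (Theorem 5).

The mechanism is simple. When $\mu_k$ dominates the linearization error, the next residual is nearly a multiple of the current dual solution of (2). The dual solutions therefore imitate iterated linear optimization over a polytope, which increases the Euclidean norm; see Felzenszwalb, Klivans, and Paul [9]. We show that the combinatorial form of this monotonicity survives the nonlinear perturbation exactly.

Section 2 attaches a finite graph to $F'(x^*)$, and Section 3 shows that the LMM walks along it. Section 4 treats the adaptive method, Section 5 treats random Jacobians, and Section 6 gives the counterexample. Section 7 concludes.

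Throughout, $\|\cdot\|$ is the Euclidean norm, $\operatorname{dist}$ is the Euclidean distance, and $N(c,r):=\{x\mid\|x-c\|\le r\}$. We fix $x^*\in X^*$ and put $A:=F'(x^*)$. Its columns are $a_1,\dots,a_n$, its range is $\mathcal R$, and $A_S$ consists of the columns indexed by $S$. We abbreviate $t_k:=\|F(x^k)\|$. The letter $C$ denotes positive constants that may change from line to line. In Sections 3 and 4, they depend only on $F$, $x^*$, and $\psi$.

## 2. Generalized Levenberg-Marquardt Method and Its Pattern Graph

Let $\psi$ be a polyhedral norm. Thus $\psi(d)=\max\{g^\top d\mid g\in B\}$ for a symmetric polytope $B$ with the origin in its interior. We first study the following method.

**Algorithm 1** (Generalized LMM without Line Search)

1. Take $x^0\in\mathbb R^n$ and put $k:=0$.
2. Stop if $F(x^k)=0$.
3. Choose $\mu_k>0$, and let $d^k$ be any solution of (2).
4. Put $x^{k+1}:=x^k+d^k$, increase $k$ by one, and return to Step 2.

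As in [10], we describe the *pattern* of $d$ by the face $\partial\psi(d)=\{g\in B\mid g^\top d=\psi(d)\}$ of $B$. The optimality condition of (2) is

$$F'(x^k)^\top y^k\in D_k:=\partial\psi(d^k),\qquad y^k:=-\frac2{\mu_k}\bigl(F'(x^k)d^k+F(x^k)\bigr). \tag{3}$$

For a nonempty face $D$ of $B$, define

$$P(D):=\{y\in\mathcal R\mid A^\top y\in D\},\qquad K(D):=\{Ad\mid D\subset\partial\psi(d)\},$$

and let $P:=P(B)$. Since $A^\top$ is injective on $\mathcal R$, each $P(D)$ is a possibly empty polytope. Each $K(D)$ is a polyhedral cone, and hence is closed.

The *pattern graph* has as nodes the faces $D\ne B$ with $P(D)\ne\emptyset$. Its arcs, which may be loops, are given by

$$D\to D'\iff P(D)\cap K(D')\ne\emptyset.$$

For a node $D$, let $v(D)$ be the point of $P(D)$ of least norm. It is nonzero because $0\notin D$.

For the $L_1$ norm, a pattern corresponds to a sign vector $s\in\{-1,0,1\}^n$ with support $S$. We call $s_ja_j$, $j\in S$, its *signed columns*. They generate $K(D)$, and

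$$P(D)=\{y\in P\mid s_ja_j^\top y=1\text{ for all }j\in S\}.$$

An index $j$ is *active* at $y\in P$ if $|a_j^\top y|=1$.

The first lemma adapts the basic inequality of [9] to patterns.

**Lemma 1.** *Let $D$ and $D'$ be nodes, and let $w\in P(D)\cap K(D')$. Then*

$$\|v(D')\|^2\ge\|v(D)\|^2+\|v(D')-w\|^2.$$

*If $\|v(D')\|=\|v(D)\|$, then $v(D')=v(D)=w$.*

*Proof.* Write $w=Ad$ with $D'\subset\partial\psi(d)$. Since $A^\top w\in B$ and $A^\top v(D')\in D'$,

$$\|w\|^2=d^\top A^\top w\le\psi(d)=d^\top A^\top v(D')=w^\top v(D').$$

Hence $\|v(D')\|^2\ge\|w\|^2+\|v(D')-w\|^2$. Finally, $\|w\|\ge\|v(D)\|$, with equality only if $w=v(D)$. $\square$

Some of our statements use the following genericity condition.

**Assumption 1.** *The norm $\psi$ is the $L_1$ norm, and*

$$|a_j^\top A_S(A_S^\top A_S)^{-1}s|\ne1$$

*whenever $S\neq\emptyset$, $A_S$ has full column rank, $s\in\{-1,1\}^S$, and $j\notin S$.*

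**Remark 1.** Given $A_S$ and $s$, the condition excludes two hyperplanes for $a_j$. It therefore holds for almost every $A$. Unlike the irrepresentability condition, it does not require the left-hand side to be smaller than one.

**Lemma 2.** *Let $D_0\to D_1\to\cdots$ be an infinite walk in the pattern graph.*

(i) *There exists $\bar v$ such that $\bar v\in P(D_k)\cap K(D_k)$ for all large $k$.*

(ii) *Under Assumption 1, the columns active at any $y\in P$ are linearly independent. Moreover, $D_k$ is eventually constant. Its support $S$ is the active set of $\bar v$, and $\bar v=A_S(A_S^\top A_S)^{-1}s$, where $s$ lists its signs on $S$.*

*Proof.* The sequence $\|v(D_k)\|$ is nondecreasing and takes finitely many values. Thus (i) follows from the equality case of Lemma 1.

For (ii), let $T\neq\emptyset$ be the active set of $y\in P$. Let $S\subset T$ index a maximal independent subfamily, and put $s:=A_S^\top y$. The projection of $y$ onto the range of $A_S$ is $y':=A_S(A_S^\top A_S)^{-1}s$. Any $j\in T\setminus S$ would satisfy $|a_j^\top y'|=|a_j^\top y|=1$. Hence $T=S$ by Assumption 1.

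Now let $S$ and $s$ belong to $D_k$ for a large $k$. The vector $\bar v$ lies in the range of $A_S$ and satisfies $A_S^\top\bar v=s$. This gives the stated formula. By Assumption 1, no index outside $S$ is active at $\bar v$. Thus $\bar v$ determines $D_k$. $\square$

## 3. Finite Identification without Line Search

We use the standard hypotheses of [1, 2, 3].

**Assumption 2.** *There exist $b,L,c>0$ with the following properties.*

(1) $\|F'(x)-F'(z)\|\le L\|x-z\|$ *for all* $x,z\in N(x^*,b)$.

(2) $c\operatorname{dist}(x,X^*)\le\|F(x)\|$ *for all* $x\in N(x^*,b)$.

Below, $\hat x$ denotes a point of $X^*$ nearest to $x$. We also write $e_k:=\|x^k-x^*\|$ and $u^k:=-F(x^k)/t_k$.

### 3.1. General Polyhedral Norms

We begin by showing that $y^k$ is bounded, even if $A$ is rank deficient.

**Lemma 3.** *Let Assumption 2 hold. If $e_k$ is sufficiently small and $\mu_k\ge t_k^2>0$, then*

$$\|d^k\|\le Ct_k,\qquad \Bigl\|F(x^k+d^k)+\frac{\mu_k}2y^k\Bigr\|\le Ct_k^2, \tag{4}$$

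$$\|y^k\|\le C,\qquad \operatorname{dist}(y^k,\mathcal R)\le C\Bigl(e_k+\frac{t_k^2}{\mu_k}\Bigr). \tag{5}$$

*Proof.* Compare $d^k$ with $\hat x^k-x^k$ in (2). The latter has norm at most $t_k/c$, and its linearized residual has norm at most $Ct_k^2$. Therefore

$$\mu_k\psi(d^k)\le Ct_k^4+C\mu_kt_k.$$

This proves the first inequality in (4). The second follows from Taylor's formula and (3).

Put $z:=x^k+d^k$. Since $t_k\le Ce_k$, the segment from $z$ to $\hat z$ lies in $N(x^*,Ce_k)$. Assumption 2 gives

$$\operatorname{dist}(F(z),\mathcal R)\le\|F(z)-A(z-\hat z)\|\le Ce_k\|z-\hat z\|\le Ce_k\|F(z)\|.$$

Together with (4), this yields

$$\operatorname{dist}(y^k,\mathcal R)\le C\bigl(e_k\|y^k\|+t_k^2/\mu_k\bigr). \tag{6}$$

By (3), we also have $\|A^\top y^k\|\le C+Le_k\|y^k\|$. Since $A^\top$ is injective on $\mathcal R$ and vanishes on $\mathcal R^\perp$,

$$\|y^k\|\le C\|A^\top y^k\|+\operatorname{dist}(y^k,\mathcal R)\le C+Ce_k\|y^k\|.$$

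For small $e_k$, this bounds $\|y^k\|$. Then (6) completes the proof. $\square$

For $\varepsilon>0$, consider the parameter range

$$\varepsilon^{-1}t_k^2\le\mu_k\le\varepsilon t_k. \tag{7}$$

We call iteration $k$ *$\varepsilon$-regular* if $t_k>0$, $e_k\le\varepsilon$, and (7) holds.

**Lemma 4.** *Let Assumption 2 hold, and let $\varepsilon$ be sufficiently small. If iteration $k$ of Algorithm 1 is $\varepsilon$-regular, then $D_k$ is a node, and*

$$\operatorname{dist}(u^k,K(D_k))\le C\varepsilon,\qquad C^{-1}\mu_k\le t_{k+1}\le C\mu_k. \tag{8}$$

*If iteration $k+1$ is also $\varepsilon$-regular, then $D_k\to D_{k+1}$.*

*Proof.* By (3) and Lemma 3,

$$\Bigl\|\frac{Ad^k}{t_k}-u^k\Bigr\|\le\frac{\mu_k\|y^k\|/2+Le_k\|d^k\|}{t_k}\le C\varepsilon.$$

This proves the first inequality in (8). It also shows that $d^k\ne0$, so $D_k\ne B$.

Let $\tilde y$ be the projection of $y^k$ onto $\mathcal R$. By (3) and (5),

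$$\|y^k-\tilde y\|\le C\varepsilon,\qquad \operatorname{dist}(A^\top\tilde y,D_k)\le C\varepsilon.$$

A face $D$ with $P(D)=\emptyset$ has positive distance from the range of $A^\top$. There are finitely many faces, so $D_k$ is a node when $\varepsilon$ is small.

Hoffman's error bound [11] gives $\operatorname{dist}(y,P(D))\le C\operatorname{dist}(A^\top y,D)$ for all nodes $D$ and all $y\in\mathcal R$. Hence some $w\in P(D_k)$ satisfies $\|y^k-w\|\le C\varepsilon$. From (4) and (7),

$$\Bigl\|\frac2{\mu_k}F(x^{k+1})+w\Bigr\|\le C\varepsilon. \tag{9}$$

Since $P$ is bounded and $\|w\|\ge\min_D\|v(D)\|>0$, the remaining inequalities in (8) follow.

Suppose that iteration $k+1$ is also $\varepsilon$-regular. Then (8) and (9) imply

$$\operatorname{dist}(w,K(D_{k+1}))\le C\varepsilon+\frac{2t_{k+1}}{\mu_k}\operatorname{dist}(u^{k+1},K(D_{k+1}))\le C\varepsilon.$$

If the compact set $P(D)$ and the closed set $K(D')$ are disjoint, their distance is positive. There are finitely many such pairs. Thus $P(D_k)$ meets $K(D_{k+1})$ when $\varepsilon$ is small. $\square$

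**Theorem 1.** *Let $\psi$ be a polyhedral norm, and let Assumption 2 hold. For every sufficiently small $\varepsilon>0$, there exists $r>0$ with the following property. If Algorithm 1 starts in $N(x^*,r)\setminus X^*$ and its parameters satisfy (7), then:*

(i) *$\{x^k\}$ converges to some $\bar x\in X^*$, with $\|\bar x-x^*\|\le Cr$ and $\|x^{k+1}-\bar x\|\le C\mu_k$;*

(ii) *$D_0\to D_1\to\cdots$ is a walk in the pattern graph;*

(iii) *there exists $\bar v\in P$ such that $A^\top\bar v\in\partial\psi(d^k)$ for all large $k$.*

*Proof.* For small $\varepsilon$, inequalities (7) and (8) give $0<t_{k+1}\le t_k/2$ at every $\varepsilon$-regular iteration. If iterations $0,\dots,k$ are $\varepsilon$-regular, then

$$e_{k+1}\le e_0+C\sum_{l=0}^kt_l\le Cr.$$

For small $r$, induction shows that all iterations are $\varepsilon$-regular. The steps are summable and $t_k\to0$, so the iterates converge to a solution $\bar x$. Moreover, $\|x^{k+1}-\bar x\|\le Ct_{k+1}\le C\mu_k$. Lemma 4 gives (ii), and Lemma 2 gives (iii). $\square$

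**Remark 2.** Since $t_k$ decreases, Theorem 1 applies locally to $\mu_k=\kappa t_k^{1+\delta}$ in two cases: $0<\delta<1$ with any $\kappa>0$, and $\delta=1$ with sufficiently large $\kappa$. As $t_k\le C\|x^k-\bar x\|$, the Q-order of convergence is at least $1+\delta$.

### 3.2. The $L_1$ Norm

The next lemma is the standard dual certificate argument for $L_1$ minimization, in the form needed here.

**Lemma 5.** *Let $\bar x\in X^*$ and $\bar A:=F'(\bar x)$, and let $g=\bar A^\top y$ satisfy $\|g\|_\infty\le1$. Suppose that $\bar A_S$ has full column rank, where $S:=\{j\mid|g_j|=1\}$. If $x$ is sufficiently close to $\bar x$ and $g^\top(\bar x-x)=\|\bar x-x\|_1$, then $\bar x$ is the unique minimizer of $\|z-x\|_1$ over $z\in X^*$.*

*Proof.* Put $e:=\bar x-x$, which vanishes outside $S$. Suppose that $\bar x+h\in X^*$ and $\|e+h\|_1\le\|e\|_1$. Then $\|h\|_1\le2\|e\|_1$, and $\bar Ah=o(\|h\|)$.

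Choose $\vartheta>0$ with $|g_j|\le1-\vartheta$ outside $S$. We have

$$\|e+h\|_1\ge g^\top(e+h)+\vartheta\|h_{S^c}\|_1=\|e\|_1+y^\top\bar Ah+\vartheta\|h_{S^c}\|_1.$$

Hence $\|h_{S^c}\|=O(\|\bar Ah\|)$. The injectivity of $\bar A_S$ gives the same bound for $h_S$. Thus $\|h\|=o(\|h\|)$, which forces $h=0$ when $e$ is small. $\square$

**Theorem 2.** *In the setting of Theorem 1, let $\psi=\|\cdot\|_1$. Then each coordinate of $x^k$ is eventually monotone. If Assumption 1 also holds and $r$ is sufficiently small, then:*

(i) *the sign vector of $d^k$ is eventually constant and has at most $\operatorname{rank}A$ nonzero entries;*

(ii) *for all large $k$, the limit $\bar x$ is the unique minimizer of $\|z-x^k\|_1$ over $z\in X^*$.*

*Proof.* By Theorem 1 (iii), for large $k$, the entry $d_j^k$ can be positive only if $a_j^\top\bar v=1$, and negative only if $a_j^\top\bar v=-1$. This proves monotonicity. Assertion (i) follows from Lemma 2.

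Let $S$ and $s$ be the final support and signs. Lemma 2 gives

$$|a_j^\top A_S(A_S^\top A_S)^{-1}s|<1\qquad(j\notin S).$$

There are finitely many pairs $(S,s)$, and $\|\bar x-x^*\|\le Cr$. For small $r$, these inequalities and the full column rank therefore persist for $\bar A=F'(\bar x)$. For large $k$, the vector $\bar x-x^k=\sum_{l\ge k}d^l$ has support $S$ and signs $s$. Lemma 5 with $y=\bar A_S(\bar A_S^\top\bar A_S)^{-1}s$ gives (ii). $\square$

## 4. Finite Identification with Line Search

For $\delta=1$, Remark 2 requires a multiplier $\kappa$ that depends on the problem. We now find it adaptively. Let $\psi=\|\cdot\|_1$ and $\phi(x):=\frac12\|F(x)\|^2$. The line search and the gradient safeguard on $\mu_k$ follow [3].

**Algorithm 2** (Adaptive $L_1$-Regularized LMM)

1. Take $\alpha\in(0,1/2)$, $\beta\in(0,1)$, and $x^0\in\mathbb R^n$. Put $\kappa_0:=1$ and $k:=0$.
2. Stop if $\nabla\phi(x^k)=0$.
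3. Let $d^k$ be any solution of (2) with $\mu_k:=\min\{\kappa_kt_k^2,\ t_k^{3/2},\ \|\nabla\phi(x^k)\|_\infty\}$.
4. Put $x^{k+1}:=x^k+\lambda_kd^k$, where $\lambda_k$ is the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ satisfying
$$\phi(x^k+\lambda d^k)-\phi(x^k)\le\alpha\lambda\nabla\phi(x^k)^\top d^k.$$
5. If $k\ge1$ and the sign vectors of $d^k$ and $d^{k-1}$ differ, put $\kappa_{k+1}:=2\kappa_k$. Otherwise put $\kappa_{k+1}:=\kappa_k$.
6. Increase $k$ by one and return to Step 2.

Comparison with $d=0$ in (2) gives

$$\mu_k\|d^k\|_1\le t_k^2,\qquad \nabla\phi(x^k)^\top d^k\le-\tfrac12\|F'(x^k)d^k\|^2. \tag{10}$$

Condition (3) and Step 3 give

$$\|F'(x^k)^\top F'(x^k)d^k\|_\infty\ge\|\nabla\phi(x^k)\|_\infty-\tfrac12\mu_k\ge\tfrac12\|\nabla\phi(x^k)\|_\infty. \tag{11}$$

Thus $d^k$ is a descent direction, and Step 4 is well defined.

**Theorem 3.** *Let Algorithm 2 generate an infinite sequence $\{x^k\}$.*

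(i) *Every accumulation point is stationary for $\phi$.*

(ii) *If $x^*\in X^*$ is an accumulation point and satisfies Assumption 2, then $x^k\to x^*$, and each coordinate is eventually monotone.*

(iii) *If Assumption 1 holds in addition, then the convergence is Q-quadratic, and assertions (i) and (ii) of Theorem 2 hold with $\bar x=x^*$.*

*Proof.* (i) Suppose that a subsequence converges to a point $\tilde x$ with $\nabla\phi(\tilde x)\ne0$. Along it, $\mu_k$ is bounded away from zero. By (10) and (11), we may assume that $d^k\to\tilde d$ with $\nabla\phi(\tilde x)^\top\tilde d<0$.

Since $\phi(x^k)$ converges, $\lambda_k\to0$ along this subsequence. Apply the mean value theorem to the rejected step size $\lambda_k/\beta$ and pass to the limit. This gives $(1-\alpha)\nabla\phi(\tilde x)^\top\tilde d\ge0$, a contradiction.

(ii) For $x^k$ near $x^*$, Assumption 2 yields

$$\frac{t_k}{c}\|\nabla\phi(x^k)\|\ge F(x^k)^\top F'(x^k)(x^k-\hat x^k)\ge t_k^2-Ct_k^3.$$

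Hence $\mu_k=\min\{\kappa_kt_k^2,t_k^{3/2}\}\ge t_k^2$. Lemma 3 now gives

$$\|F(x^k+d^k)\|\le C\mu_k\le Ct_k^{3/2},\qquad \nabla\phi(x^k)^\top d^k=-t_k^2+O(t_k^{5/2}).$$

Since $\alpha<1/2$, the unit step is accepted near $x^*$, and $t_{k+1}\le t_k/2$. As in Theorem 1, the sequence converges once it comes sufficiently close to $x^*$. Its limit is $x^*$, and $\|x^{k+1}-x^*\|\le C\mu_k$ for large $k$.

If $\{\kappa_k\}$ is bounded, the sign vector is eventually constant by Step 5. Otherwise, $\mu_k/t_k^2\to\infty$ and $\mu_k/t_k\to0$, so Theorem 2 applies to a tail of the sequence. In both cases, each coordinate is eventually monotone.

(iii) If $\kappa_k\to\infty$, Theorem 2 makes the sign vector eventually constant, contradicting Step 5. Hence $\{\kappa_k\}$ is bounded. Thus $\mu_k=O(\|x^k-x^*\|^2)$, and $D_k$ equals a fixed pattern $D$ for large $k$.

By (5), the sequence $\{y^k\}$ has an accumulation point. By (3), its projection $y$ onto $\mathcal R$ belongs to $P(D)$. The columns active at $y$ are independent by Lemma 2. This bounds the size of the support, and Lemma 5 applies with $\bar x=x^*$. $\square$

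## 5. Total Number of Changed Variables

Before the pattern becomes constant, the walk may use further variables. This section bounds their number for random Jacobians. Let $\psi=\|\cdot\|_1$, and fix a unit vector $u\in\mathbb R^m$. Define $Z(A,u)$ as the largest size of the union of the supports along a walk $D_0\to D_1\to\cdots$ with $u\in K(D_0)$.

**Lemma 6.** *In the setting of Theorem 1, let $\varepsilon$ be sufficiently small, depending on $F$, $x^*$, and $u$. If $\|u^0-u\|\le\varepsilon$, then Algorithm 1 changes at most $Z(A,u)$ variables during its entire run. In particular, $\bar x-x^0$ has at most $Z(A,u)$ nonzero entries.*

*Proof.* By (8), $\operatorname{dist}(u,K(D_0))\le C\varepsilon$. There are finitely many cones $K(D)$, all closed, so $u\in K(D_0)$ for small $\varepsilon$. Now apply Theorem 1 (ii). $\square$

**Theorem 4.** *Let $n\ge m\ge2$, and let $u$ be a fixed unit vector. Suppose that the columns of $A$ are independent and uniform on the unit sphere. For all positive integers $p$ and $M$,*

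$$\Pr\{Z(A,u)>mM\}\le C_{m,p}M^{-p},$$

*where $C_{m,p}$ does not depend on $n$. Consequently, $\mathbb E\,Z(A,u)$ is bounded by a function of $m$ alone.*

We use the familiar correspondence between facets of a random polytope and empty spherical caps; see, for example, [12]. By Lemma 1, a long walk must contain a stretch of nearly identical caps, and such a stretch is unlikely.

*Proof.* Constants in this proof depend only on $m$ and $p$. Distances on the sphere are geodesic.

*Step 1: All supports along the walk have size $m$.* Almost surely, any $m$ columns are independent, Assumption 1 holds, and $u$ is not spanned by fewer than $m$ columns.

Almost surely, no vector $v=(A_S^\top)^{-1}s$ with $|S|=m$ and $s\in\{-1,1\}^S$ is spanned by fewer than $m$ columns either. To see this, let $T$ be a minimal spanning set with $|T|<m$. If $T\subset S$, an index in $S\setminus T$ violates Assumption 1. Otherwise, take $j\in T\setminus S$. Then $a_j$ lies in the span of $v$ and the columns indexed by $T\setminus\{j\}$. This is a proper subspace determined by the other columns, so the event has probability zero.

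By induction and Lemma 2, every node of a walk with $u\in K(D_0)$ has a support of size $m$. Thus $P(D_k)$ is a single point $v_k$, which determines $D_k$. Lemma 1 becomes

$$\|v_{k+1}-v_k\|^2\le\|v_{k+1}\|^2-\|v_k\|^2. \tag{12}$$

If $Z(A,u)>mM$, deleting loops gives such a walk with distinct nodes $D_0,\dots,D_M$.

*Step 2: The walk stays near $u$.* Put $\ell:=8(m^2+p)$ and $q:=(2m+2\ell)^m$. It suffices to treat multiples $M$ of $q$ with $M\ge q^2$. We may also assume $n>mM$, since $Z(A,u)\le n$. Define $\rho\in(0,1)$ by

$$n\rho^{m-1}=M^{1/8}.$$

Let $\Omega$ be the event that every open cap of radius $\rho$ centered within $(M+1)\rho$ of $u$ contains a column. These centers have a $\rho/2$-net of size at most $CM^{m-1}$. A union bound over the caps of radius $\rho/2$ around the net points gives

$$\Pr(\Omega^c)\le CM^{m-1}\exp(-M^{1/8}/C). \tag{13}$$

Suppose that $\Omega$ occurs and that $D_0,\dots,D_M$ are as in Step 1. The cap

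$$\Gamma_k:=\{a\mid\|a\|=1,\ a^\top v_k\ge1\}$$

has center $v_k/\|v_k\|$ and radius $\rho_k$, where $\cos\rho_k=1/\|v_k\|$. Its interior contains none of the points $\pm a_j$, and the signed columns of $D_k$ lie on its boundary. It contains every unit vector of $K(D_k)$. In particular, it contains the center of $\Gamma_{k-1}$, or $u$ if $k=0$.

We claim that $\rho_k\le\rho$ and that the center of $\Gamma_k$ is within $(k+1)\rho$ of $u$. By induction, $\Gamma_k$ contains a point within $k\rho$ of $u$. If $\rho_k>\rho$, that point lies in a cap of radius $\rho$ contained in $\Gamma_k$, contradicting $\Omega$. Both parts of the claim follow. Therefore all signed columns of $D_0,\dots,D_M$ are within $(M+2)\rho$ of $u$, and

$$0\le\|v_k\|^2-1\le\tan^2\rho\le4\rho^2. \tag{14}$$

*Step 3: A long walk forces many columns into a thin ring.* By (14), some $k\le M-q$ satisfies $\|v_{k+q}\|^2-\|v_k\|^2\le4\rho^2q/M$. By (12) and the Cauchy–Schwarz inequality,

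$$\|v_l-v_k\|^2\le4\rho^2q^2/M\qquad(k\le l\le k+q).$$

Let $a$ be a signed column of such a node $D_l$. Then $a^\top v_l=1$ and $\|a-v_l\|^2=\|v_l\|^2-1\le4\rho^2$. Hence

$$1-a^\top v_k=(a-v_l)^\top(v_l-v_k)+\frac{\|v_l\|^2-\|v_k\|^2+\|v_l-v_k\|^2}{2}\le\frac{8q\rho^2}{\sqrt M}.$$

If $\rho'\ge\rho_k$ is the distance from $a$ to the center of $\Gamma_k$, then

$$1-a^\top v_k\ge\cos\rho_k-\cos\rho'\ge2(\rho'-\rho_k)^2/\pi^2.$$

So $a$ lies in a ring of width $C\rho M^{-1/4}$ around $\Gamma_k$. This ring has probability at most $C\rho^{m-1}M^{-1/4}=CM^{-1/8}/n$.

A given set of $m+\ell$ indices carries at most $q$ patterns with support size $m$. The $q+1$ nodes $D_k,\dots,D_{k+q}$ therefore use at least $\ell$ indices outside the support of $D_k$. For each of them, one of $\pm a_j$ lies in the ring.

*Step 4: A union bound.* The expected number of $m$-tuples of signed columns with distinct indices, all within $(M+2)\rho$ of $u$, is at most

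$$\bigl(Cn(M\rho)^{m-1}\bigr)^m\le CM^{m^2}.$$

Each tuple determines a cap and its ring. Condition on a tuple whose cap has radius at most $\rho$. The probability that $\ell$ other columns fall in the ring, up to sign, is at most $(CM^{-1/8})^\ell$. Thus

$$\Pr(\Omega\cap\{Z(A,u)>mM\})\le CM^{m^2-\ell/8}=CM^{-p}.$$

Adding (13) proves the tail bound. The case $p=2$ bounds the expectation. $\square$

**Remark 3.** By rescaling the variables, Theorem 4 also covers standard Gaussian matrices with $\psi(d)=\sum_j\|a_j\||d_j|$. The constants $\varepsilon$ and $r$ in Lemma 6 depend on the realized problem and are not claimed to be uniform in $n$.

## 6. Failure of Identification for Small Parameters

We now show that the lower bound in (7) has the right order. Identify $\mathbb R^2$ with $\mathbb C$, and measure arguments in full turns, so that $\arg z\in\mathbb R/\mathbb Z$. Fix $n\ge3$ and an irrational $\theta_0$. Define

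$$F(x):=Ax+(Ax)^2,\qquad Ax:=\sum_{j=1}^na_jx_j,\qquad a_j:=e^{2\pi\mathrm i(\theta_0+j/(2n))}. \tag{15}$$

The points $\pm a_j$ are the vertices of a regular $2n$-gon. At $x^*=0$, the Jacobian $A$ has rank two, so Assumption 2 holds. Assumption 1 also holds: a tangent meets the unit circle once, and any other line meets it at most twice.

Consequently, for $\mu_k=\kappa t_k^{1+\delta}$, all late steps of a local run use at most two fixed variables if $0<\delta<1$, or if $\delta=1$ and $\kappa$ is large. Smaller parameters behave very differently.

**Theorem 5.** *Apply Algorithm 1 to (15) with $\psi=\|\cdot\|_1$ and $\mu_k=\kappa t_k^{1+\delta}$, where $\kappa>0$. There exists $\bar\kappa>0$, depending only on $n$ and $\theta_0$, with the following property. Suppose that $\delta>1$, or that $\delta=1$ and $\kappa\le\bar\kappa$. Then, for almost every $x^0$ in a neighborhood of the origin, each of the $n$ variables increases at infinitely many iterations and decreases at infinitely many iterations.*

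The example builds on the classical fact that Newton's method for a complex quadratic with distinct roots is conjugate to squaring [13], which doubles arguments.

*Proof.* *Step 1: Reduction to the plane.* Put $z:=Ax^k$, $f(z):=z+z^2$, and

$$\tau(z):=\frac{\kappa|f(z)|^{1+\delta}}{2|f'(z)|^2}.$$

Subproblem (2) is equivalent to minimizing $|Ad+f(z)/f'(z)|^2+2\tau(z)\|d\|_1$. A minimizer $d$ with pattern $D$ satisfies

$$w:=-\frac{Ad+f(z)/f'(z)}{\tau(z)}\in P(D).$$

The value $Ad$ is unique by strict convexity, and the columns active at $w$ are independent. So $d$ is unique and depends continuously on small $z\ne0$. We obtain $Ax^{k+1}=T(z)$, where

$$T(z):=z+Ad=G(z)-\tau(z)w,\qquad G(z):=\frac{z^2}{1+2z}.$$

Let $\varepsilon>0$ be a small number, to be fixed in Step 3. Under the hypotheses, with $\bar\kappa$ small enough, there is a punctured disk $U:=\{0<|z|<r\}$ with $r\le\varepsilon$ on which

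$$\tau(z)\le\varepsilon|z|^2,\qquad\|\nabla\tau(z)\|\le\varepsilon|z|.$$

All constants below depend only on $n$ and $\theta_0$. Since $P$ is bounded,

$$T(z)=z^2(1+O(\varepsilon)),\qquad Ad=-z(1+O(\varepsilon)). \tag{16}$$

In particular, $T(U)\subset U$ and $d\ne0$.

The signed columns of a node form either one vertex of the $2n$-gon or the two ends of an edge. Let $\Theta$ be the set of arguments of the $2n$ vertices, and let $I_D$ be the set of arguments of the nonzero points of $-K(D)$. Then $I_D$ is a point of $\Theta$ or a closed arc between neighboring points of $\Theta$.

Let $U_D$ be the Borel set of points of $U$ whose step has pattern $D$. By (16), $\arg z$ is within $C\varepsilon$ of $I_D$ on $U_D$. Thus $U_D$ lies in an open convex sector $V_D\subset U$ whose arguments are within $C\varepsilon$ of $I_D$. Its opening angle is at most $2\pi/3$.

*Step 2: Expansion of measure.* Let $\nu$ be the measure with density $|z|^{-2}$ on the punctured plane. We claim that $T$ is injective on each $U_D$ and that

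$$\nu(T(E))\ge(4-C\varepsilon)\nu(E)\quad\text{for every Borel set }E\subset U_D. \tag{17}$$

Suppose first that $D$ has two signed columns. On $U_D$, the map $T$ agrees with the smooth map $T_D(z):=G(z)-\tau(z)v(D)$. Its derivative is

$$h\mapsto2zh+O(\varepsilon|z||h|).$$

On $V_D$, the component of $z$ along the bisector is at least $|z|/2$. Integration along segments therefore shows that $T_D$ is injective on $V_D$. Also, $|\det T_D'(z)|\ge(4-C\varepsilon)|z|^2$.

Suppose next that $D$ has one signed column $a$, and write $z=a(\xi+\mathrm i\eta)$. The vector $Ad$ is parallel to $a$, and $\operatorname{Re}(\bar aw)=1$. So $T$ agrees on $U_D$ with the smooth map $T_D$ that fixes $\eta$ and replaces $\xi$ by $\operatorname{Re}(\bar aG(z))-\tau(z)$. On $V_D$, the $\xi$-derivative of this expression is

$$2\operatorname{Re}z+O(\varepsilon|z|)=-2|z|\bigl(\operatorname{Re}a+O(\varepsilon)\bigr).$$

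Here $\operatorname{Re}a\ne0$ because $\theta_0$ is irrational. Hence $T_D$ is injective on the convex set $V_D$, and $|\det T_D'(z)|\ge|z|/C\ge4|z|^2$.

In both cases, (16) gives $|\det T_D'(z)|\,|z|^2/|T(z)|^2\ge4-C\varepsilon$ on $U_D$. A change of variables proves (17). In particular, preimages of null sets under $T$ are null.

*Step 3: Counting pattern sequences.* Fix a node $D^*$ corresponding to an edge. Call a word $(D_0,\dots,D_{q-1})$ of nodes different from $D^*$ *feasible* if some $\theta$ satisfies $2^l\theta\in I_{D_l}$ for all $0\le l<q$.

For a suitable integer $b$, the interior of $I_{D^*}$ contains a half-open dyadic interval of length $2^{-b}$. This interval meets no other $I_D$. Let $q$ be a multiple of $b$. If $\theta$ realizes a feasible word, one fixed string is excluded from each of its first $q/b$ blocks of $b$ binary digits. Thus $\theta$ lies in one of at most $(2^b-1)^{q/b}$ half-open dyadic intervals of length $2^{-q}$.

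In each such interval, at most $2nq$ points satisfy $2^l\theta\in\Theta$ for some $l<q$. Between these points, the word is unique and constant. The orbit of one of these points visits each element of $\Theta$ at most once, since irrational points are not periodic under doubling. Each visit allows three nodes, so the point realizes at most $3^{2n}$ words. The number of feasible words is therefore at most

$$(2^b-1)^{q/b}(4nq+1)9^n.$$

Fix $q$ so large that this is at most $2^{q-1}$.

For each infeasible word, $\sum_{l<q}\operatorname{dist}(2^l\theta,I_{D_l})$ has a positive minimum over the circle. By (16), $\arg T^l(z)=2^l\arg z+O(2^q\varepsilon)$ for $l<q$. Hence, for small $\varepsilon$, any $q$ consecutive patterns of an orbit that avoids $U_{D^*}$ form a feasible word. Fix such an $\varepsilon$, valid for all edges $D^*$, and also require $(4-C\varepsilon)^q\ge\frac23\,4^q$.

*Step 4: Almost no orbit avoids $D^*$.* For $s>0$, let $E_s$ be the set of $z\in U$ with $|z|\ge e^{-s}$ whose orbit avoids $U_{D^*}$. Since $|T(z)|\ge|z|^2/2$, the set $T^k(E_s)$ lies in the annulus

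$$\{z\mid e^{-2^k(s+1)}\le|z|<1\},$$

whose $\nu$-measure is $2\pi(s+1)2^k$.

Partition $E_s$ according to its first $\ell q$ patterns. By Step 3, there are at most $2^{(q-1)\ell}$ parts. Applying (17) repeatedly to each part gives

$$\nu(E_s)\le2^{(q-1)\ell}\,\frac{2\pi(s+1)2^{\ell q}}{(\frac23\,4^q)^\ell}=2\pi(s+1)\Bigl(\frac34\Bigr)^\ell.$$

Letting $\ell\to\infty$ shows that $E_s$ is null.

Take the union over integers $s$ and all preimages under iterates of $T$. It follows that almost every orbit visits $U_{D^*}$ infinitely often. This holds for every edge, and each $\pm a_j$ is an end of an edge. Finally, $x\mapsto Ax$ is linear and surjective, so the exceptional initial points form a null set in $\mathbb R^n$. $\square$

**Remark 4.** The example also applies to the rule $\mu_k=t_k^{1+\delta}$ for the whole range $\delta\in[1,2]$ considered in [3]. Indeed, using this rule for the system $\bar\kappa F(x/\bar\kappa)=0$ is equivalent, after rescaling $x$, to using the multiplier $\kappa=\bar\kappa^\delta$ for (15).

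## 7. Conclusions

For the $L_1$-regularized LMM, the scale $\mu_k\asymp\|F(x^k)\|^2$ is the threshold for guaranteed local identification. Under the error bound assumptions and for a generic Jacobian, a large multiplier yields a fixed support and an exact nearest-solution property, while keeping quadratic convergence. A small multiplier can keep every variable moving forever. For the random Jacobians of Section 5, the bound on the total number of changed variables depends on neither the accuracy nor, in expectation, the number of unknowns.

Our constant in Theorem 4 grows rapidly with $m$, and we do not know whether the expectation is bounded by a polynomial in $m$. It also remains to treat inexact solutions of (2) and nonpolyhedral terms such as group norms.
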